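# Passive multi-slave teleoperation over a lossless shared channel: Try-Once-Discard adds no free-motion drag, polling needs drag of order N

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master is coupled by virtual springs to $N$ slaves. The slaves share a lossless channel that has known delay bounds and carries one real-valued packet per slot of length $h$. We ask how much free-motion drag passivity requires, over all causal controllers that measure motion only. Drag means force per unit velocity when all robots move together, start-up included. We determine the achievable drag coefficients exactly and show that they are the same under Try-Once-Discard (TOD) arbitration as when every slave transmits in every slot. For identical slaves they do not depend on $N$. Under any polling protocol, including Round-Robin and stochastic scheduling, pathwise passivity requires a total drag of at least $\beta_{\min}(N-1)h/8$, where $\beta_{\min}$ is the smallest stiffness. In contact, suppose that the slaves have a common damping-to-stiffness ratio and that their loads lie in a known $r$-dimensional subspace. Then sharing the channel adds $O(rh)$ to the $\mathcal L_2$ gain of the force error, and this order is worst-case optimal for deterministic arbitration. Combined with continuous-time adaptive controllers, the scheme synchronizes any number of uncertain manipulators under bounded square-integrable forces.

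## I. Introduction

In single-master multi-slave (SMMS) teleoperation, one operator moves $N$ remote manipulators and feels their average load. If the slaves share a channel, a protocol must choose the sender of each packet. Round-Robin (RR) and stochastic protocols choose without consulting the slaves. The TOD protocol of Walsh, Ye and Bushnell [3] chooses the node with the largest error.

Li et al. [2] obtained stability criteria for SMMS systems under RR and TOD. Li, Li, Liu, Dong and Johansson [1] added event triggering and adaptive control. They are motivated by large numbers of slaves, and they adopt TOD as the better way to allocate the channel. Yet their criteria require damping of order at least $N^{3/2}$ at fixed stiffness (Remark 3). Two questions remain. Must a teleoperator become harder to move as slaves are added? Can TOD achieve something that no controller achieves under RR?

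The protocol analyses in [3]–[5] give sufficient bounds on the transmission interval for a given controller, so they do not decide either question. For one sensor and an $\ell_2$-gain objective, there is a negative result on the benefit of state-dependent transmission [6]. For one device or one slave, passivity under sampling or delay is classically obtained by damping [7]–[9] or by wave variables [10].

This paper answers both questions for lossless slotted channels and controllers that measure motion only. Its contributions are as follows.

- We find the exact set of drag coefficients compatible with passivity and prescribed stiffnesses. TOD attains the whole set available with unlimited channel access (Theorem 1).
- We prove that every pathwise passive controller needs drag of order $N$ under every polling protocol (Theorem 2). The advantage of TOD is therefore unbounded.
- For a common damping-to-stiffness ratio and loads in a known subspace, we show that the force error is governed by the dimension of that subspace instead of $N$ (Theorem 3). Passivity holds whether or not the loads lie in the subspace.
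- We connect the scheme to the adaptive controllers of [1] and obtain synchronization for every $N$ under forces in $\mathcal L_2\cap\mathcal L_\infty$ (Theorem 4).

The main observation is that the error which wins a TOD arbitration bounds the errors of all the losers. One packet therefore confines the average force to a known ball, and the master can apply the most dissipative force in that ball. Such a reconstruction is due to Hirche et al. [11], [12] for a single sender with a prescribed deadband. Here the arbitration itself supplies the radius, for all slaves at once. The estimator in Section III-C is the relaxation method [13] in a metric obtained from optimal design [14]. Its analysis follows the protocol Lyapunov functions of [4].

*Notations.* The Euclidean norm is $|\cdot|$. For $y=(y_1,\dots,y_N)\in(\mathbb R^n)^N$, put
$$|y|_\infty=\max_i|y_i|,\qquad |y|_1=\sum_i|y_i|,\qquad \bar y=\frac1N\sum_i y_i,\qquad |y|_H=(y^THy)^{1/2}.$$
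The norm $\|\cdot\|_p$ is taken over time, for functions or sequences. Sequences vanish at negative indices. We set $\operatorname{Sgn}v=v/|v|$ for $v\ne0$, while $\operatorname{Sgn}0$ may be any vector of norm at most one.

## II. Preliminaries and problem formulation

### A. Dynamic models

The master $z=m$ and the slaves $z=1,\dots,N$ obey
$$M_z(q_z)\ddot q_z+C_z(q_z,\dot q_z)\dot q_z+G_z(q_z)=f_z+\tau_z,\qquad q_z\in\mathbb R^n, \tag{1}$$
with smooth coefficients, external torques $f_z$ and control torques $\tau_z$. We assume the usual properties of arms with revolute joints.

- **P1.** $M_z$ is symmetric and lies between two positive multiples of $I$.
- **P2.** $\dot M_z-2C_z$ is skew-symmetric.
- **P3.** $|C_z(q,x)y|\le \mathrm{const}\,|x||y|$.
- **P4.** $M_z(q)x+C_z(q,\dot q)y-G_z(q)=Y_z(q,\dot q,x,y)\theta_z$ for a constant unknown $\theta_z$. The regressor $Y_z$ is continuous, and it is bounded uniformly in $q$ when its other arguments are bounded.

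The networked part of the controller reads positions $x_z$ and applies forces $-F_z$. The $x_z$ may be joint positions with the formation offsets removed, or the states of virtual systems as in [1]. A *motion* is a locally Lipschitz path $(x_m,x_1,\dots,x_N)$ on $[0,\infty)$, with velocities $v_z=\dot x_z$. Unless stated otherwise, motions start at the origin and are extended by zero to negative times.

### B. Description of data transmission under communication constraints

**Assumption 1.** Slots have length $h>0$. Packets carry real numbers and are not lost. The master broadcasts in every slot. Access to the backward channel is resolved at the slave site in negligible time, and the slaves hear one another. The forward and backward delays may vary arbitrarily below known bounds $d_m,d_s$, where $d:=d_m+d_s=Dh$ for an integer $D\ge0$.

Buffering time-stamped packets until their deadlines makes the delays equal to their bounds. These constant delays are also admissible, so it suffices to treat them. We write slave signals in a clock delayed by $d_m$. In this convention the slaves receive $x_m(kh)$ at time $kh$, and their packet of slot $k$ reaches the master at time $(k+D)h$.

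Let $o_k$ be the outcome of slot $k$, that is, its senders and their packets, or silence. A packet of slave $i$ may be any function of
$$\mathcal I_{i,k}=\big(x_i|_{[0,kh]},\ x_m|_{[0,kh]},\ o_0,\dots,o_{k-1}\big).$$

**Definition 1.** We distinguish three access rules.

- *Full access:* all slaves send in every slot.
- *Arbitration:* each slave abstains or makes a real bid, as a function of $\mathcal I_{i,k}$. Only the highest bidder sends, with ties resolved by index.
- *Polling:* at most one slave sends, and it is selected as a function of $x_m|_{[0,kh]}$ and $o_0,\dots,o_{k-1}$.

TOD is an arbitration rule. RR is a polling rule, and so is each realization of a stochastic schedule.

A *coupling* consists of an access rule, packet laws and force laws. The forces are locally integrable and, for $t\in[kh,(k+1)h)$, have the form
$$F_i(t)=\Phi_i\big(x_i|_{[0,t]},x_m|_{[0,kh]},o_0,\dots,o_k\big),\qquad F_m(t)=\Phi_m\big(x_m|_{[0,t]},o_0,\dots,o_{k-D}\big). \tag{2}$$
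These maps may be nonlinear, discontinuous and time-varying, with unlimited memory. All damping is counted as part of the coupling.

### C. Problem formulation

Fix stiffnesses $\beta_i>0$. The ideal slave loads, master force and elastic energy are
$$u_i=\beta_i(x_i-x_m),\qquad F_m^\circ=-\bar u,\qquad U=\frac1{2N}\sum_i\beta_i|x_i-x_m|^2 .$$
Since the master reflects the average load, the work supplied to the coupling is
$$W(t)=\int_0^t\Big(F_m^Tv_m+\frac1N\sum_iF_i^Tv_i\Big)ds. \tag{3}$$

**Definition 2.** A coupling *achieves the drag* $(b_m,b_1,\dots,b_N)$, with all entries positive, if it has the following three properties.

- **R1 (passivity).** There is a constant $E$ such that $W(t)\ge-E$ for all motions and all $t$.
- **R2 (stiffness).** Follow any motion up to a time $t$. Then hold the master fixed and bring the slaves to its position at constant velocities in time $\vartheta$. The work supplied during this return tends to $-U(t)$ as $\vartheta\to\infty$.
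- **R3 (drag).** Along every *common ramp*, meaning $x_z(t)=vt$ for all $z$, one has $F_z^Tv\le b_z|v|^2$ almost everywhere.

R2 says that the springs give back their energy when they are relaxed slowly. Applying R1 at the end of the return gives
$$W(t)\ge U(t)-E\quad\text{for all motions and all }t. \tag{4}$$
The problem is to determine which drags are achievable under each access rule.

## III. Main results

### A. Drag under the TOD protocol

Put $\zeta_i=\beta_ih/(2b_i)$. The condition that will characterize achievability is
$$\boxed{\ \zeta_i<1\ \text{ for all } i,\qquad b_m\ge\frac{d+h}{2N}\sum_{i=1}^N\frac{\beta_i}{1-\zeta_i}.\ } \tag{5}$$

Suppose that (5) holds. Slave $i$ computes a force $g_{i,k}$, $k\ge0$, from the recursion
$$\zeta_i\,g_{i,k}+\frac{1-\zeta_i}{D+1}\sum_{j=0}^Dg_{i,k-j}=u_i(kh). \tag{6}$$
With full access, we would use the following forces during slot $k$:
$$F_i=b_iv_i+g_{i,k},\qquad F_m^{\rm full}=b_mv_m-\bar g_{k-D}. \tag{7}$$

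On the shared channel we keep $F_i$ and modify the master force. Choose event thresholds $\varepsilon_k\ge0$, known at both sites, and a symmetric matrix $H>0$ such that
$$|y|_\infty\le|y|_H\quad\text{for all }y\in(\mathbb R^n)^N. \tag{8}$$

**Algorithm 1 (event-triggered TOD coupling).** Start from $\hat g_0=0$. In slot $k$:

1. Slave $i$ computes $g_{i,k}$ and $\eta_{i,k}=g_{i,k}-\hat g_{i,k}$, and uses $F_i$ from (7).
2. It bids $|\eta_{i,k}|$ if this exceeds $\varepsilon_k$, and abstains otherwise.
3. If slave $i^*$ wins, it sends $\eta_{i^*,k}$. Set $a_k=|\eta_{i^*,k}|$, and let $\hat g_{k+1}$ be the $H$-orthogonal projection of $\hat g_k$ onto $\{y:y_{i^*}=g_{i^*,k}\}$.
4. If the slot is silent, set $a_k=\varepsilon_k$ and $\hat g_{k+1}=\hat g_k$.
5. The master reconstructs $\hat g$ and $a$ from the outcomes and uses
$$F_m=b_mv_m-\frac1N\sum_i\hat g_{i,k-D}+a_{k-D}\operatorname{Sgn}v_m. \tag{9}$$

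For $H=I$, step 3 overwrites the winner's entry and holds the others. This is ordinary TOD, applied to the forces $g_{i,k}$.

**Lemma 1.** The solution of (6) is $g_{i,k}=\sum_{j=0}^kc_ju_i((k-j)h)$. The coefficients depend only on $\zeta_i$ and $D$, decay geometrically, and sum to one. If $\zeta_i>1/2$, then $\sum_j|c_j|\le1/(2\zeta_i-1)$. For every integer $J\ge0$,
$$\big\|g_{i,\lfloor\cdot/h\rfloor-J}-u_i\big\|_2\le T_J\|\dot u_i\|_2,\qquad T_J=h\sum_{j\ge0}(J+j+1)|c_j|. \tag{10}$$

*Proof.* Let $\omega=(1-\zeta_i)/(D+1)$ and $P(z)=\zeta_i+\omega\sum_{j=0}^Dz^j$. Then
$$(1-z)P(z)=\zeta_i(1-z)+\omega(1-z^{D+1}).$$
The right side has positive real part when $|z|\le1$ and $z\neq1$, and $P(1)=1$. Hence $1/P=\sum_jc_jz^j$ is analytic near the closed unit disc, which gives the first assertions. For $\zeta_i>1/2$, expand $1/P$ in powers of $(P-\zeta_i)/\zeta_i$ to bound $\sum_j|c_j|$.

Since $\sum_jc_j=1$, the function in (10) is bounded at time $t$ by $\sum_j|c_j|\int_{t-(J+j+1)h}^t|\dot u_i|$. Young's convolution inequality gives (10). ∎

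**Lemma 2.** For motions with arbitrary initial positions, the work of the coupling (7) satisfies $W^{\rm full}(t)\ge U(t)-E_0$. The constant $E_0$ depends on the motion only through $u(0)$ and vanishes if $u(0)=0$.

*Proof.* For slave $i$, put
$$A=\frac{\zeta_i}{\beta_i},\qquad B=\frac{1-\zeta_i}{\beta_i(D+1)} .$$
Then $b_i=h/(2A)$, and (5) says that $b_m$ is at least the average over $i$ of $h/(2B)$. So $W^{\rm full}(t)$ is at least the average of
$$W_i(t)=\int_0^t\Big(\frac h{2A}|v_i|^2+g_{i,\lfloor s/h\rfloor}^Tv_i+\frac h{2B}|v_m|^2-g_{i,\lfloor s/h\rfloor-D}^Tv_m\Big)ds .$$

Fix $i$ and drop it from $g$. With $\delta_k=x_i(kh)-x_m(kh)$, recursion (6) reads $\delta_k=Ag_k+B\sum_{j=0}^Dg_{k-j}$. Define
$$S_k=\frac A2|g_k|^2+\frac B2\sum_{j=0}^D|g_{k-j}|^2 .$$
Since $A+(D+1)B=1/\beta_i$, the Cauchy–Schwarz inequality gives $S_k\ge\beta_i|\delta_k|^2/2$.

Let $y_s$ and $y_m$ be the displacements of the slave and the master during slot $k$. Put $\varphi=g_{k+1}-g_k$ and $\psi=g_{k+1}-g_{k-D}$, so that $y_s-y_m=A\varphi+B\psi$. By Cauchy–Schwarz, the increment of $W_i$ over the slot is at least
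$$\begin{aligned}
&\frac{|y_s|^2}{2A}+g_k^Ty_s+\frac{|y_m|^2}{2B}-g_{k-D}^Ty_m\\
&\quad=\frac{|y_s-A\varphi|^2}{2A}+\frac{|y_m+B\psi|^2}{2B}+g_{k+1}^T(y_s-y_m)-\frac A2|\varphi|^2-\frac B2|\psi|^2\\
&\quad\ge\frac A2\big(|g_{k+1}|^2-|g_k|^2\big)+\frac B2\big(|g_{k+1}|^2-|g_{k-D}|^2\big)=S_{k+1}-S_k .
\end{aligned}$$
Summing proves the claim at slot boundaries, with $E_0$ the average of $S_0$ over the slaves. For any other $t$, stop all ports at time $t$ and apply the claim at the next boundary. Neither the work nor $U$ changes after the stop. ∎

**Lemma 3.** Under Algorithm 1, during slot $k$,
$$F_m^Tv_m\ge(F_m^{\rm full})^Tv_m,\qquad |F_m-F_m^{\rm full}|\le2a_{k-D}. \tag{11}$$
Moreover, with $\Delta g_k=g_k-g_{k-1}$,
$$\|a\|_2\le2\,\big\||H\Delta g|_1\big\|_2+\|\varepsilon\|_2 . \tag{12}$$
Both statements hold for arbitrary initial positions.

*Proof.* In every slot, silent or not, $|\eta_k|_\infty\le a_k$. Hence $|\bar\eta_k|\le a_k$. Since
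$$F_m-F_m^{\rm full}=\bar\eta_{k-D}+a_{k-D}\operatorname{Sgn}v_m,$$
(11) follows.

Put $\eta_k^+=g_k-\hat g_{k+1}$. In a slot with a transmission, $g_k$ lies in the affine set onto which we project. Pythagoras' theorem and (8) give
$$|\eta_k^+|_H^2=|\eta_k|_H^2-|\hat g_{k+1}-\hat g_k|_H^2\le|\eta_k|_H^2-a_k^2 . \tag{13}$$
Therefore $|\eta_k^+|_H^2\le|\eta_k|_H^2-a_k^2+\varepsilon_k^2$ in every slot. Also $\eta_{k-1}^+=\eta_k-\Delta g_k$, so
$$|\eta_k|_H^2-|\eta_{k-1}^+|_H^2\le2\eta_k^TH\Delta g_k\le2a_k|H\Delta g_k|_1 .$$
Sum both inequalities over $0\le k\le K$, using $\eta_{-1}^+=0$. This gives
$$\sum a_k^2\le\sum\varepsilon_k^2+2\sum a_k|H\Delta g_k|_1 .$$
Apply Cauchy–Schwarz, solve the resulting quadratic inequality and let $K\to\infty$ to obtain (12). ∎

**Theorem 1.** Under Assumption 1, the following are equivalent for every $N\ge1$:

(a) some coupling with full access achieves the drag $(b_m,b_1,\dots,b_N)$;

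(b) some coupling with arbitration achieves it;

(c) condition (5) holds.

If (5) holds, Algorithm 1 with $\varepsilon_k\equiv0$ and any $H$ satisfying (8) achieves this drag with $E=0$. It also has the following properties.

1. If all ports follow the same path, then $F_z=b_zv_z$ for every $z$ and no slave transmits.
2. If the motion stops, then $F_i\to u_i$ and $F_m\to-\bar u$.

*Proof.* We first show that (5) is necessary under any access rule. Fix a unit vector $\xi$ and real numbers $y_0,\dots,y_N$, and consider
$$x_m(t)=y_0\min\Big\{\frac t{d+h},1\Big\}\xi,\qquad x_i(t)=-y_i\min\Big\{\frac th,1\Big\}\xi .$$
The outcome $o_0$ is the same for all motions. By (2), the master force on $[0,d+h)$ is therefore the same as on the common ramp with the master's velocity. Likewise, the force of slave $i$ on $[0,h)$ is the same as on the common ramp with that slave's velocity. A port does no work after it stops. Thus R3 and (4) give
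$$\frac{b_my_0^2}{d+h}+\frac1N\sum_i\frac{\beta_iy_i^2}{2\zeta_i}\ \ge\ \frac1N\sum_i\frac{\beta_i}2(y_0+y_i)^2-E .$$
Scaling all the $y_j$ removes $E$. Take $y_0=1$. The function $(1+y)^2-y^2/\zeta_i$ is unbounded above if $\zeta_i\ge1$, and has maximum $1/(1-\zeta_i)$ otherwise. Maximizing over $y_1,\dots,y_N$ yields (5).

Now assume (5). Lemma 2 and (11) give
$$W(t)\ge W^{\rm full}(t)\ge U(t)\ge0,$$
so both (7) and Algorithm 1 satisfy R1.

During the return in R2 the master does no work, and the ideal loads $u_i$ contribute exactly $-U(t)$. By (7) and (10), $\|F_i-u_i\|_2$ is bounded uniformly in $\vartheta\ge1$. The $\mathcal L_2$ norm of $v_i$ over the return is $O(\vartheta^{-1/2})$. Hence the remaining work tends to zero, which proves R2.

If all ports follow the same path, then $u$, $g$, $\hat g$ and $a$ vanish. This proves Claim 1 and R3.

If the motion stops, Lemma 1 shows that $g_k$ converges geometrically to the final value of $u$. Then (12) gives $a_k\to0$, and (11) gives Claim 2. ∎

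**Remark 1.** For identical slaves, with $\beta_i=\beta$ and $b_i=b_s$, condition (5) reads
$$\frac{d+h}{b_m}+\frac h{b_s}\le\frac2\beta .$$
Thus $b_s=\beta h$ and $b_m=\beta(d+h)$ work for every $N$. For $d=0$ this is the bound of Jazayeri and Tavakoli for a sampled proportional coupling with one slave (see [9, Sec. 5.3]). Positive thresholds preserve R1 and R2. In common motion they only add a dry friction $\varepsilon_{k-D}$ at the master.

**Remark 2.** The shift of the slave clock does not affect the result. The work up to real time $t$ counts the slaves only up to their time $t-d_m$. Stopping them then does not change $F_m$ on $[0,t]$, so this work is $W(t)$ for another motion. Conversely, (4) uses passivity only after every port has stopped.

**Remark 3.** In the notation of [1], its matrix inequalities imply $P_j>NQ_j>N(N-1)U_j$ and $hU_j>Z_j$. For a common stiffness $\beta$ and dampings $\alpha_m,\alpha_s$, they also imply $hP_j<\alpha_sI$ and $\alpha_mI>\frac{\beta^2h^2}4\sum_{j\ne i}Z_j^{-1}$. Hence they require
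$$4\alpha_m\alpha_s>\beta^2h^2N(N-1)^2 .$$
A sharper analysis of that coupling would not make its drag independent of $N$. Its master is attracted to the mean of $N$ held positions, whose mean age is eventually at least $(N-1)h/2$ under any one-packet protocol. On a common ramp this alone produces a drag of at least $\beta(N-1)h/2$.

### B. Drag under polling protocols

**Theorem 2.** Let Assumption 1 hold, let $N\ge2$, and put $\beta_{\min}=\min_i\beta_i$.

1. If a coupling with polling achieves the drag $(b_m,b_1,\dots,b_N)$, then
$$b_m+\frac1N\sum_ib_i\ \ge\ \frac{\beta_{\min}(N-1)h}8 . \tag{14}$$
2. If (5) holds with $d+Nh$ in place of $d+h$, then some coupling with RR achieves this drag.

*Proof.* Put $\mu=\lfloor N/2\rfloor$ and $t_*=\mu h$. Run the coupling on the common ramp with velocity $v$. Let $\mathcal J$ be the set of slaves polled in slots $0,\dots,\mu-1$, so that $|\mathcal J|\le\mu$.

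In a second motion, the master and the slaves in $\mathcal J$ follow the same ramp, while the other slaves are held at the origin. We claim that $o_0,\dots,o_{\mu-1}$ are the same for both motions. If the outcomes agree before slot $k$, the same slave, if any, is polled in slot $k$. That slave belongs to $\mathcal J$, so it has the same information and sends the same packet. The claim follows by induction.

By (2), the forces of the master and of the slaves in $\mathcal J$ agree in the two motions on $[0,t_*)$. The other slaves do no work in the second motion. For that motion, R3 and the definition of $U$ give
$$W(t_*)\le\Big(b_m+\frac1N\sum_ib_i\Big)|v|^2t_*,\qquad U(t_*)\ge\frac{\beta_{\min}}2\Big(1-\frac\mu N\Big)|v|^2t_*^2 .$$
Insert these bounds into (4) and let $|v|\to\infty$. Since $\mu(1-\mu/N)\ge(N-1)/4$, we obtain (14).

For Claim 2, use (6) and (7) with $D'=D+N-1$ in place of $D$. At its turn, each slave sends its last $N$ values of $g$. In slot $k$ the master then knows every $g_{i,k-D'}$ and can apply (7). The sufficiency proof of Theorem 1 applies with $(D'+1)h=d+Nh$. ∎

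For identical slaves and fixed $\beta,h,d$, the least total drag is therefore $\Theta(N)$ under polling and constant under TOD.

**Remark 4.** The proof needs only countably many motions. It therefore covers randomized polling when R1–R3 hold almost surely, by fixing the random seed. It also uses R3 only after integration over $[0,t_*]$. A scheme that exchanges steady drag for apparent inertia, as wave variables do, must still draw the same start-up work.

### C. Force reflection in contact

In contact the loads vary, and the friction term in (9) is active. In a cooperative task, however, the loads may have few degrees of freedom. If nonredundant arms rigidly hold one object away from singularities, then to first order $u$ lies in a subspace of dimension at most $n+6$, whatever $N$ is. The matrix $H$ can exploit this.

We use the Kiefer–Wolfowitz theorem [14] in the following form. If a compact set $\mathcal X$ spans $\mathbb R^r$, there is a finitely supported probability measure $\pi$ on $\mathcal X$ such that $K=r\sum_\phi\pi(\phi)\phi\phi^T$ is invertible and $\phi^TK^{-1}\phi\le1$ on $\mathcal X$, with equality on the support of $\pi$.

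**Lemma 4.** For every subspace $\mathcal S\subset(\mathbb R^n)^N$ of dimension $r\ge1$, there is a matrix $H$ satisfying (8) such that
$$|Hy|_1\le5r|y|_\infty\quad(y\in\mathcal S),\qquad |Hy|_1\le10\sqrt N\,|y|\quad(y\in(\mathbb R^n)^N). \tag{15}$$

*Proof.* Let the columns of $R$ be a basis of $\mathcal S$, and let $R_i\in\mathbb R^{n\times r}$ be the blocks of $R$. Apply the theorem to $\mathcal X=\{R_i^T\xi:|\xi|=1,\ 1\le i\le N\}$, and label each support point by one pair $(i,\xi)$. Put
$$\Pi_i=r\sum_\xi\pi(i,\xi)\,\xi\xi^T,\qquad\Pi=\operatorname{diag}(\Pi_1,\dots,\Pi_N).$$
Then $R^T\Pi R=K$ and $\sum_i\operatorname{tr}\Pi_i=r$.

The matrices $\Lambda_i=R_iK^{-1}R_i^T$ satisfy $\Lambda_i\le I$. Hence $|y|_\infty\le|y|_\Pi$ on $\mathcal S$. For each labelled pair $(i,\xi)$ we have $\xi^T\Lambda_i\xi=1$, so $\Lambda_i\xi=\xi$ and therefore $\Lambda_i\Pi_i\Lambda_i=\Pi_i$. Multiply $R_i^T\Pi_iR_i\le K$ by $R_iK^{-1}$ on the left and by its transpose on the right. This gives $\Pi_i\le\Lambda_i\le I$.

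Let $P_{\mathcal S}$ be the Euclidean projection onto $\mathcal S$, and set $H=5(\Pi+I-P_{\mathcal S})$. For any $y$, with $y'=y-P_{\mathcal S}y$,
$$|y|_\infty\le|P_{\mathcal S}y|_\Pi+|y'|\le|y|_\Pi+2|y'|\le|y|_H .$$
This is (8), and it shows that $H>0$. On $\mathcal S$ we have $Hy=5\Pi y$, which gives the first bound in (15). The second follows from $H\le10I$. ∎

**Theorem 3.** Let Assumption 1 and (5) hold, with $\zeta_i=\zeta$ for all $i$. Put $c_*=\sum_j|c_j|$. The constants $c_*$ and $T_D$ of Lemma 1 do not depend on $N$, and $c_*\le3$ if $\zeta=2/3$.

1. For Algorithm 1 with $H=I$ and every $1\le p\le\infty$,
$$\|a\|_p\le2c_*\big\|(|u(kh)|_\infty)_{k\ge0}\big\|_p+\|\varepsilon\|_p .$$
2. Let $H$ be given by Lemma 4. Suppose that $\dot u=w+\rho$, where $w,\rho\in\mathcal L_2$ and $w(t)\in\mathcal S$. Then Algorithm 1 satisfies
$$\begin{aligned}\|F_m-F_m^\circ\|_2\le{}&b_m\|v_m\|_2+T_D\big\||\dot u|_\infty\big\|_2\\&+20c_*h\Big(r\big\||w|_\infty\big\|_2+2\sqrt N\|\rho\|_2\Big)+2\sqrt h\,\|\varepsilon\|_2 .\end{aligned} \tag{16}$$
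3. Let $r\ge2$ divide $N$. There is a subspace $\mathcal S$ of dimension $r$ with the following property. For every deterministic coupling with arbitration, some nonzero motion with $v_m=0$, $\dot u\in\mathcal L_2$ and $u(t)\in\mathcal S$ satisfies
$$\|F_m-F_m^\circ\|_2\ge\frac{(r-1)h}{4\sqrt3}\,\big\||\dot u|_\infty\big\|_2 .$$

*Proof.* For $H=I$, each held entry is zero or the last value of $g_i$ that its slave reported. In a slot with a transmission, therefore,
$$a_k\le|g_k|_\infty+|g_{k'}|_\infty,$$
where $k'$ is the previous transmission of the same slave. The second term is absent if there was none. The map $k\mapsto k'$ is injective, so $\|a\|_p\le2\||g|_\infty\|_p+\|\varepsilon\|_p$. Lemma 1 gives Claim 1.

For Claim 2, the first line on the right of (16) bounds $\|F_m^{\rm full}-F_m^\circ\|_2$, by (10). By (11) and (12),
$$\|F_m-F_m^{\rm full}\|_2\le2\sqrt h\,\|a\|_2\le4\sqrt h\,\big\||H\Delta g|_1\big\|_2+2\sqrt h\,\|\varepsilon\|_2 .$$
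The sequence $\Delta g$ is the convolution of $c$ with the slot integrals of $w+\rho$. The inequalities of Young and Cauchy–Schwarz, together with (15), give
$$\big\||H\Delta g|_1\big\|_2\le c_*\sqrt h\Big(5r\big\||w|_\infty\big\|_2+10\sqrt N\|\rho\|_2\Big).$$
This proves (16).

For Claim 3, split the slaves into $r$ equal groups and fix a unit vector $\xi$. Let $\mathcal S$ consist of the vectors whose blocks are multiples of $\xi$ and are constant on each group. Put $\mu=\lfloor r/2\rfloor$ and $t_*=\mu h$. Keep the master at the origin, and consider the motions $u_i(t)=\pm\min\{t,t_*\}\xi$, with one sign for each group.

We fix signs slot by slot so that all sign patterns still allowed produce the same outcomes. Suppose that this holds before slot $k$. The bid and packet of a slave in slot $k$ then depend only on the sign of its group. Consider all pairs of a slave and a sign still allowed for its group. If no pair bids, the slot is silent for every allowed pattern. Otherwise, take a pair that ranks highest in the arbitration order and fix that group's sign accordingly. Its slave then wins and sends the same packet for every allowed pattern.

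After slots $0,\dots,\mu-1$, at least $r-\mu$ signs are free. Make them all positive, or all negative. The two motions give the same $F_m$ on $[0,t_*)$, while their ideal forces differ by at least $2(1-\mu/r)t$. For one of them,
$$\|F_m-F_m^\circ\|_2\ge(1-\mu/r)\,t_*^{3/2}/\sqrt3 .$$
Finally, $\||\dot u|_\infty\|_2=\sqrt{t_*}$ and $\mu(1-\mu/r)\ge(r-1)/4$. ∎

**Remark 5.** Claim 1 shows that the benefit in Theorem 1 is not confined to exact tracking. Apart from the threshold, the added friction is at most a fixed multiple of the largest load, for any $N$. Knowing $\mathcal S$ does not help a polling scheme to avoid (14), because the loads vanish on a common ramp.

### D. Event-triggered adaptive synchronization

We now connect Algorithm 1 to the uncertain manipulators (1), using the virtual systems and adaptive law of [1]. Let $\gamma_i$ be the formation offsets and let $\gamma_m=0$. Choose any scalars $\alpha,\kappa_z,\lambda_z>0$ and symmetric matrices $\Gamma_z>0$. Define
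$$e_z=q_z-\gamma_z-x_z,\qquad \sigma_z=\dot q_z+\lambda_ze_z,\qquad Y_z=Y_z(q_z,\dot q_z,\lambda_z\dot e_z,\lambda_ze_z),$$
and apply
$$\ddot x_z=\kappa_ze_z-\alpha v_z-F_z,\qquad\tau_z=-\kappa_z\sigma_z-Y_z\hat\theta_z,\qquad\dot{\hat\theta}_z=\Gamma_zY_z^T\sigma_z . \tag{17}$$
The master equation is a differential inclusion in which $\operatorname{Sgn}0$ is the closed unit ball. The discontinuities act only on virtual accelerations, so the torques $\tau_z$ are continuous in time.

**Theorem 4.** Assume P1–P4, Assumption 1 and (5). Let the thresholds $\varepsilon_k$ be bounded, and let $f_z\in\mathcal L_2\cap\mathcal L_\infty$. For every $N$ and every initial state of the manipulators, virtual systems and parameter estimates, the system formed by (1), (17) and Algorithm 1 has a solution. Every maximal solution is defined on $[0,\infty)$ and has the following properties.

1. The velocities, position differences, parameter estimates and torques are bounded.
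2. $\dot q_z\to0$ for all $z$, and $q_i-\gamma_i-q_m\to0$ for all $i$.
3. If $\inf_k\varepsilon_k>0$, the slaves send only finitely many packets.

*Proof.* Within a slot, the right-hand side is measurable in time, locally bounded, and upper semicontinuous in the state with compact convex values. Local solutions therefore exist [15].

With $\tilde\theta_z=\theta_z-\hat\theta_z$, property P4 gives
$$M_z\dot\sigma_z+C_z\sigma_z+\kappa_z\sigma_z=Y_z\tilde\theta_z+f_z . \tag{18}$$
Define
$$V_z=\frac{\sigma_z^TM_z\sigma_z+\tilde\theta_z^T\Gamma_z^{-1}\tilde\theta_z}{4\lambda_z}+\frac{\kappa_z}2|e_z|^2+\frac12|v_z|^2 .$$
By P2, (17) and (18), and then by Young's inequality,
$$\begin{aligned}\dot V_z+F_z^Tv_z&=-\frac{\kappa_z}{2\lambda_z}\big(|\dot q_z|^2+\lambda_z^2|e_z|^2\big)-\alpha|v_z|^2+\frac{\sigma_z^Tf_z}{2\lambda_z}\\&\le-\frac{\kappa_z}{4\lambda_z}\big(|\dot q_z|^2+\lambda_z^2|e_z|^2\big)-\alpha|v_z|^2+\frac{|f_z|^2}{2\lambda_z\kappa_z}.\end{aligned}$$
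Add the master inequality to the average of the slave inequalities and integrate. The force terms sum to $W(t)$, which is at least $U(t)-E_0$ by Lemma 2 and (11). Hence all $V_z$ and $U$ are bounded. This excludes finite escape, proves Claim 1, and gives $\dot q_z,e_z,v_z\in\mathcal L_2$.

By Lemma 1, $g$ is bounded. Choose $L>1$ such that $|y|_H\le L|y|_\infty$. Using (13) in slots with a transmission and $|\eta_k|_\infty\le\varepsilon_k$ in silent slots, we get
$$|\eta_{k+1}|_H\le\sqrt{1-L^{-2}}\,|\eta_k|_H+L\varepsilon_k+|\Delta g_{k+1}|_H .$$
So $\eta$, $\hat g$, $a$ and all $F_z$ are bounded. By (17), (18), P1, P3 and P4, the derivatives of $v_z$, $e_z$ and $\dot q_z$ are essentially bounded. Barbalat's lemma shows that these three signals tend to zero.

Integrating the virtual system of slave $i$ over slot $k$ gives
$$hg_{i,k}=v_i(kh)-v_i((k+1)h)+\int_{kh}^{(k+1)h}\big(\kappa_ie_i-(\alpha+b_i)v_i\big)dt\ \longrightarrow\ 0 .$$
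By (6), $u_i(kh)\to0$. Since $v_z\to0$ and $e_z\to0$, Claim 2 follows.

Finally, in a slot with a transmission, (13) gives
$$|\hat g_{k+1}|_H^2\le|\hat g_k|_H^2-\varepsilon_k^2+2(\hat g_{k+1}-\hat g_k)^THg_k .$$
The last term tends to zero. Each sufficiently late transmission therefore lowers $|\hat g|_H^2$ by at least $\frac12\inf_k\varepsilon_k^2$, while silent slots leave it unchanged. This proves Claim 3. ∎

**Remark 6.** If gravity is known, the coupling can act on the joints directly, with $x_z=q_z-\gamma_z$ and $\tau_z=G_z-F_z$. The bound $W\ge U-E_0$ then keeps the kinetic and elastic energies bounded for every passive operator and environment.

## IV. Discussion

A passive coupling must have absorbed enough work to cover the elastic energy of every configuration consistent with the packets sent so far. Under polling, half of the slaves may have been blocked for about $N/2$ slots without anyone else knowing. That possibility must be paid for even when no slave is blocked. Under TOD, each packet and each silence limits what can have happened to every slave. A zero-order hold alone ignores this information, and (9) uses it.

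The results have several limits. Packet losses, quantized packets and slow arbitration are not treated, nor are controllers with force sensors. Passivity is required along every path, so Theorem 2 does not cover passivity in expectation. For unstructured contact, Theorem 3 with $r=N$ shows that a force-error gain of order $Nh$ remains under any deterministic arbitration. Theorem 4 uses periodic master broadcasts and continuous torque updates, so it does not address the minimum time between actuator events raised in [1]. No experiments are reported.

## V. Conclusion

On a lossless slotted channel with known delay bounds, condition (5) describes exactly the free-motion drag of passive SMMS couplings that measure motion only. TOD attains it with at most one slave packet per slot, for any number of slaves, whereas polling requires drag of order $N$. With a common damping-to-stiffness ratio and loads in a known subspace, the force error of the same scheme is bounded in terms of the dimension of that subspace. Extending these results to lossy channels, and to subspaces that must be learned online, remains open.

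## References

[1] Y. Li, C. Li, K. Liu, J. Dong, and R. Johansson, "Event-triggered control and communication for single-master multi-slave teleoperation systems with Try-Once-Discard protocol," arXiv:2510.02072, 2025.

[2] Y. Li, K. Liu, W. He, Y. Yin, R. Johansson, and K. Zhang, "Bilateral teleoperation of multiple robots under scheduling communication," arXiv:1804.04290, 2018.

[3] G. C. Walsh, H. Ye, and L. G. Bushnell, "Stability analysis of networked control systems," *IEEE Trans. Control Syst. Technol.*, vol. 10, no. 3, 2002.

[4] D. Nešić and A. R. Teel, "Input-output stability properties of networked control systems," *IEEE Trans. Autom. Control*, vol. 49, no. 10, 2004.

[5] M. Tabbara, D. Nešić, and A. R. Teel, "Stability of wireless and wireline networked control systems," *IEEE Trans. Autom. Control*, vol. 52, no. 9, 2007.

[6] D. J. Antunes and J. P. Hespanha, "Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate," arXiv:2310.17033, 2023.

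[7] J. E. Colgate and G. G. Schenkel, "Passivity of a class of sampled-data systems: Application to haptic interfaces," *J. Robotic Syst.*, vol. 14, no. 1, 1997.

[8] E. Nuño, L. Basañez, R. Ortega, and M. W. Spong, "Position tracking for non-linear teleoperators with variable time delay," *Int. J. Robot. Res.*, vol. 28, no. 7, 2009.

[9] A. A. Ghavifekr, A. R. Ghiasi, and M. A. Badamchizadeh, "Discrete-time control of bilateral teleoperation systems: A review," arXiv:2008.06685, 2020.

[10] G. Niemeyer and J.-J. E. Slotine, "Stable adaptive teleoperation," *IEEE J. Ocean. Eng.*, vol. 16, no. 1, 1991.

[11] S. Hirche, P. Hinterseer, E. Steinbach, and M. Buss, "Network traffic reduction in haptic telepresence systems by deadband control," in *Proc. 16th IFAC World Congress*, 2005, pp. 77–82.

[12] S. Hirche, P. Hinterseer, E. Steinbach, and M. Buss, "Transparent data reduction in networked telepresence and teleaction systems. Part I: Communication without time delay," *Presence*, vol. 16, no. 5, 2007.

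[13] T. S. Motzkin and I. J. Schoenberg, "The relaxation method for linear inequalities," *Canad. J. Math.*, vol. 6, 1954.

[14] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

[15] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
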